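# Jump and variation inequalities for products of nonexpansive mappings without common fixed points, with an application to systems of equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove quantitative forms of the multiplicative and subadditive ergodic theorems. Consider a stationary sequence of nonexpansive mappings of a separable Hadamard space, with no fixed point assumed. Its normalized products satisfy the jump inequality with exponent 2 and the $\nu$-variation inequality for every $\nu>2$. The bounds, in terms of the one-step displacement, are of strong type $(p,p)$ for $1<p<\infty$ and of weak type $(1,1)$. Their constants do not depend on the space, the mappings or the dynamics. The same holds for subadditive processes dominated in absolute value by Birkhoff sums, and, with $q$ in place of 2, in separable $q$-uniformly convex Banach spaces. The jump exponents are optimal. One consequence is a dimension-free variation inequality for Oseledets' theorem for invertible matrices. We also treat an unanchored iteration for a possibly unsolvable system of equilibrium problems in a separable Hilbert space. For integrable stationary ergodic parameters, $x_n/n$ converges almost surely to the solution of a minimum-norm problem.

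**MSC:** 47H09; 37A30; 37H15; 47J25

**Keywords:** nonexpansive mapping; mixed equilibrium problem; multiplicative ergodic theorem; jump inequality; Hadamard space

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A self-mapping $T$ of a metric space is *nonexpansive* if $d(Tx,Ty)\le d(x,y)$ for all $x,y$. A mapping $T:C\to H$ is *averaged* if, for some $K>0$,
$$\|(x-Tx)-(y-Ty)\|^2\le K\big(\|x-y\|^2-\|Tx-Ty\|^2\big),\qquad x,y\in C.\tag{1.1}$$
Compositions and convex combinations of averaged mappings are averaged.

Given $F:C\times C\to\mathbb R$ and a convex lower semicontinuous $\varphi:C\to\mathbb R$, the mixed equilibrium problem asks for $x\in C$ with $F(x,y)+\varphi(y)\ge\varphi(x)$ for all $y\in C$. Whenever bifunctions occur, we impose the standard conditions (A1)–(A4) and (B1) or (B2) of [1]. For $x\in H$ and $r>0$ there is then exactly one $u=T_r^{(F,\varphi)}x\in C$ with
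$$F(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle y-u,u-x\rangle\ge0,\qquad y\in C.$$
This resolvent satisfies (1.1) with $K=1$, and
$$\|T_r^{(F,\varphi)}x-T_1^{(F,\varphi)}x\|\le|r-1|\,\|T_1^{(F,\varphi)}x-x\|;\tag{1.2}$$
see [1, Proposition 1.2 and Remark 1.1].

Ceng and Yao [2] reduced their general system of generalized equilibria to the fixed point equation of the averaged mapping
$$G=T_{\mu_1}^{(\Theta_1,0)}(I-\mu_1B_1)\,T_{\mu_2}^{(\Theta_2,0)}(I-\mu_2B_2),$$
where $B_j$ is $\zeta_j$-inverse-strongly monotone and $0<\mu_j<2\zeta_j$. A sequence of nonexpansive mappings $T_k$ is usually handled through the $W$-mappings $W_n=U_{n,1}$, where
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I.$$

In 2014, Hu, Ceng and Song [1] combined these three problems in a viscosity algorithm built on the step
$$x\mapsto W_nG\Big(\sum_{i=1}^N\beta_{n,i}T_{r_{n,i}}^{(F_i,\varphi)}x\Big).\tag{1.3}$$
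They assume that a common solution exists, that $\lambda_k\le b<1$, and that the parameters have summable increments. The first assumption is usually impossible to check in advance. It is therefore natural to ask what can be said about products of such steps when there may be no solution and the parameters never settle. Taking $\lambda_k\equiv1$ leads to the same question, because then $W_n=T_1\cdots T_n$. The orbits may now escape to infinity, and the object to study is their velocity.

In 1971, Pazy [3] proved that $T^nx/n$ converges for every nonexpansive $T:C\to C$, and that the limit is the least-norm element of the closure of the range of $T-I$. Kohlberg and Neyman [4] treated Banach spaces. Bauschke and Moursi [5] determined this range closure for finite compositions of averaged mappings. Paeng, Park and Ryu [6] used normalized iterates of independent random coordinate updates to detect infeasibility.

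In 1999, Karlsson and Margulis [7] proved the fundamental result for stationary sequences. If the displacement is integrable, then $T_1\cdots T_nx$ almost surely stays within $o(n)$ of a geodesic ray traversed at constant speed, possibly zero. Their theorem covers Hadamard spaces and uniformly convex Banach spaces, and it contains Oseledets' theorem [8]. The speed is given by Kingman's theorem [9]. Gouëzel and Karlsson [10] later obtained a version for arbitrary metric spaces.

These theorems admit no universal rate of convergence, since for translations of $\mathbb R$ they reduce to Birkhoff's theorem [11]. For Birkhoff averages, the substitute for a rate is provided by the jump and variation inequalities of Bourgain [12] and of Jones, Kaufman, Rosenblatt and Wierdl [13]. Linear vector-valued versions are due to Avigad and Rute [14] and Hong and Ma [15]. Upcrossing inequalities are known for Kingman's theorem (see Hochman [16]), but they rely on the order of the real line. We know of no earlier variation inequality for the theorems of Kingman, Oseledets or Karlsson and Margulis.

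This leads to three questions.

**Question 1** Do products of nonexpansive mappings, and subadditive processes, obey the same jump and variation inequalities as Birkhoff averages?

**Question 2** Can the constants be independent of the mappings and the dimension, and does an estimate survive when the displacement is merely integrable?

**Question 3** If steps of the form (1.3) are iterated with stationary parameters, does $x_n/n$ converge, and which optimization problem does the limit solve?

Theorem 3.1 answers Questions 1 and 2 affirmatively for separable Hadamard spaces, separable $q$-uniformly convex Banach spaces and dominated subadditive processes. Theorem 3.2 and Corollary 3.4 answer Question 3 in separable Hilbert spaces, for integrable ergodic parameters and a fixed averaged $W$-mapping. No viscosity term is present in these results.

The classical proofs compare averages with a martingale, using linearity. We work instead with the defects of a subadditive energy. The stopping argument goes back to Lépingle [17], and the separation of long and short jumps follows [13]. We also use Rademacher–Menshov chaining and a Calderón–Zygmund decomposition. Almost degenerate triangles are already central in [7], and summing such defects over dyadic scales is familiar from Jones [18].

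## 2 Preliminaries

A *Hadamard space* is a complete CAT(0) space [19]. Distances between points of a geodesic triangle are at most the corresponding distances in the Euclidean triangle with the same side lengths. In particular, if two constant-speed geodesics $\gamma,\gamma'$ start at the same point, then $x\mapsto d(\gamma(x),\gamma'(x))/x$ is nondecreasing.

For $q\ge2$, a Banach space is *$q$-uniformly convex* if there is $\kappa>0$ such that
$$\|\lambda x+(1-\lambda)y\|^q\le\lambda\|x\|^q+(1-\lambda)\|y\|^q-\kappa\lambda(1-\lambda)\|x-y\|^q\tag{2.1}$$
for all $x,y$ and $\lambda\in[0,1]$. This is equivalent to the usual definition [20]. Hilbert spaces have $q=2$ and $\kappa=1$.

Let $\theta$ be a measure-preserving transformation of a probability space $(\Omega,\mathbb P)$. Let $T_\omega$ be nonexpansive self-mappings of a separable metric space $X$, with $\omega\mapsto T_\omega x$ measurable for each $x$. Fix $o\in X$ and put
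$$g(\omega)=d(o,T_\omega o),\qquad z_n=T_\omega T_{\theta\omega}\cdots T_{\theta^{n-1}\omega}\,o .$$
We define $\rho(n,m)$, for $1\le n\le m$, in three settings.

**(H)** $X$ is a Hadamard space and $q=2$. Let $\gamma_m:[0,m]\to X$ be the constant-speed geodesic from $o$ to $z_m$, and put
$$\rho(n,m)=\frac{d(z_n,\gamma_m(n))}{n}.$$

**(B)** $X$ is a subset of a Banach space satisfying (2.1), and
$$\rho(n,m)=\Big\|\frac{z_n-o}{n}-\frac{z_m-o}{m}\Big\|.$$

**(S)** In place of mappings, we are given real measurable functions $a_n$ and $g\ge0$ with $a_{n+h}\le a_n+a_h\circ\theta^n$ and $|a_n|\le\sum_{k=0}^{n-1}g\circ\theta^k$. Here $q=2$ and
$$\rho(n,m)=\Big|\frac{a_n}n-\frac{a_m}m\Big|.$$

For $X=C$, settings (H) and (B) coincide.

A *chain* is a finite family of pairs with $n_1<m_1\le n_2<m_2\le\cdots$. A pair is an *$\varepsilon$-jump* if $\rho(n,m)>\varepsilon$. Let $\mathcal N_\varepsilon$ be the supremum of the number of pairs in a chain of $\varepsilon$-jumps, and let
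$$V_\nu=\sup_{\text{chains}}\Big(\sum_i\rho(n_i,m_i)^\nu\Big)^{1/\nu}.$$
The notation $A\lesssim B$ means $A\le cB$ with $c$ depending only on $q$ and $\kappa$.

The main estimate is deterministic. Intervals will be sets of integers $[t,r)=\{t,\dots,r-1\}$. For a finitely supported $g:\mathbb Z\to[0,\infty)$, write $\langle g\rangle_I$ for its mean on $I$, and $Mg(t)=\sup_{I\ni t}\langle g\rangle_I$. We use the Hardy–Littlewood inequalities
$$|\{Mg>\lambda\}|\lesssim\frac{\|g\|_1}{\lambda},\qquad \|Mg\|_p\lesssim\frac p{p-1}\|g\|_p\quad(1<p<\infty).\tag{2.2}$$

The deterministic versions of the three settings are as follows.

In (H) and (B), take nonexpansive mappings $T_k$, $k\in\mathbb Z$, all but finitely many equal to the identity. Put
$$g_k=d(o,T_ko),\qquad z(t,r)=T_t\cdots T_{r-1}o,\qquad a(t,r)=d(o,z(t,r)).$$
For $t<r\le s$, let $\rho_t(r,s)$ be the quantity $\rho(r-t,s-t)$ formed from the sequence $z(t,t+n)$. Nonexpansiveness gives
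$$d(z(t,r),z(t,s))\le a(r,s),\tag{2.3}$$
and hence
$$a(t,s)\le a(t,r)+a(r,s),\qquad 0\le a(t,r)\le\sum_{k\in[t,r)}g_k.\tag{2.4}$$

In (S), take any $a$ satisfying (2.4). For the time being we measure only upward movement:
$$\rho_t(r,s)=\Big(\frac{a(t,s)}{s-t}-\frac{a(t,r)}{r-t}\Big)_+ .$$

In every case define
$$\sigma(t,r)=\frac{a(t,r)^q}{(r-t)^{q-1}},\qquad \Delta(t,r,s)=\sigma(t,r)+\sigma(r,s)-\sigma(t,s),$$
with $\sigma(t,t)=0$. For $I=[l_I,r_I)$, write $\sigma(I)=\sigma(l_I,r_I)$ and $\rho_t(I)=\rho_t(l_I,r_I)$. By (2.4) and the convexity of $x^q$,
$$\Delta\ge0,\qquad 0\le\sigma(I)\le|I|\langle g\rangle_I^q.\tag{2.5}$$

**Lemma 2.1** *In each deterministic setting, for $t<r\le s\le u$:*

(P1) $\rho_t(r,u)\le\rho_t(r,s)+\rho_t(s,u)$;

(P2) $\displaystyle\rho_t(r,s)^q\lesssim\Big(\frac{s-r}{s-t}\Big)^{q-1}\frac{\Delta(t,r,s)}{r-t}$;

(P3) $\displaystyle\rho_t(r,s)^q\lesssim\frac{\Delta(t,r,u)}{r-t}+\frac{\Delta(t,s,u)}{s-t}$;

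(P4) $\displaystyle\rho_t(r,s)\le\frac1{s-t}\sum_{k\in[r,s)}\big(g_k+\langle g\rangle_{[t,r)}\big)\le\langle g\rangle_{[t,r)}+\langle g\rangle_{[t,s)}$.

*Proof* Put $n=r-t$, $h=s-r$ and $m=n+h$. We may assume $h>0$.

In (B), let $y=(z(t,r)-o)/n$ and $y'=(z(t,s)-o)/m$, and define $w$ by $my'=ny+hw$. Then $y-y'=\frac hm(y-w)$, and $h\|w\|\le a(r,s)$ by (2.3). This gives (P4). By (2.1),
$$\Delta(t,r,s)\ge n\|y\|^q+h\|w\|^q-m\|y'\|^q\ge\kappa n\Big(\frac mh\Big)^{q-1}\|y-y'\|^q,\tag{2.6}$$
which gives (P2).

In (H), apply the same computation to the Euclidean comparison triangle $0,ny,my'$ of $o,z(t,r),z(t,s)$, and use $\rho_t(r,s)\le\|y-y'\|$.

In both settings $|\rho_t(r,u)-\rho_t(r,s)|\le\rho_t(s,u)$. In (B) this is the triangle inequality. In (H), the left side is at most $d(\gamma_m(n),\gamma_{u-t}(n))/n$, and this ratio does not decrease when $n$ is replaced by $m$. Thus (P1) holds, and (P3) follows from $\rho_t(r,s)\le\rho_t(r,u)+\rho_t(s,u)$ and (P2).

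In (S), (P1) is clear. Let $y=a(t,r)/n$, $y'=a(t,s)/m$ and $hw=my'-ny$, so that $hw\le a(r,s)$. If $w\ge0$, then (2.6) holds. If $w<0$, then $y'\le y$ and $\rho_t(r,s)=0$. This proves (P2) and (P4). When $w<0$ we also have
$$\Delta(t,r,s)\ge ny^2-my'^2\ge ny(y-y')\ge n(y-y')^2 .$$
So $(y-y')^2\le\Delta(t,r,s)/n$ in both cases. Applying this to the pairs $(r,u)$ and $(s,u)$ proves (P3). □

A *grid* consists of the intervals $[\tau+i2^j,\tau+(i+1)2^j)$, with $i\in\mathbb Z$ and $0\le j\le j_0$, for fixed integers $\tau,j_0$. For a grid interval $J$ with halves $J^\pm$, put
$$\delta_J=\sigma(J^-)+\sigma(J^+)-\sigma(J),$$
and put $\delta_J=0$ for singletons. An integer $x$ *cuts* $J$ if $l_J<x<r_J$. A set $\Pi$ of integers divides an interval $I$ into pieces. Let $\operatorname{def}(I;\Pi)$ be the sum of $\sigma$ over these pieces, minus $\sigma(I)$.

**Lemma 2.2** *Let $I$ be a grid interval.*

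(i) *$\operatorname{def}(I;\Pi)\le\sum\delta_J$, the sum being over the grid intervals $J\subset I$ cut by a point of $\Pi$.*

(ii) *Let $Q_i\subset I$ be disjoint intervals, and let $\Pi$ be the set of their endpoints. Then*
$$\sum_i\Delta(l_{Q_i},r_{Q_i},r_I)\le\operatorname{def}(I;\Pi).$$
*If $l_I\le t<l_{Q_i}$ for all $i$, then also*
$$\sum_i\Delta(t,l_{Q_i},r_{Q_i})\le\operatorname{def}(I;\Pi\cup\{t\}).$$

(iii) *A grid interval cut by an endpoint of a grid interval $Q$ strictly contains $Q$.*

*Proof* (i) Bisect, from the top down, every grid interval in $I$ that is cut by $\Pi$. The resulting partition refines the one given by $\Pi$, and its defect telescopes to $\sum\delta_J$. Refinement cannot decrease the defect, because $\Delta\ge0$.

(ii) List $\Pi\cup\{l_I,r_I\}$ as $x_0<\dots<x_k$. The nonnegative numbers $\Delta(x_j,x_{j+1},r_I)$ sum to $\operatorname{def}(I;\Pi)$. For the second claim, list $\Pi\cup\{r_I\}$ as $x_1<\dots<x_k$. Then
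$$\sum_j\Delta(t,x_j,x_{j+1})=\sigma(t,x_1)+\sum_j\sigma(x_j,x_{j+1})-\sigma(t,r_I),$$
and $\sigma(t,r_I)\ge\sigma(I)-\sigma(l_I,t)$.

(iii) Such an interval meets $Q$ and is not contained in $Q$. □

The next lemma is a dyadic form of an inequality of Garsia [21].

**Lemma 2.3** *Let $c_I\ge0$ and $\Phi\ge0$ satisfy $\sum_{I\subset I'}|I|c_I\le\sum_{k\in I'}\Phi(k)$ for every grid interval $I'$. Then $Z=\sum_Ic_I1_I$ satisfies $\|Z\|_b\le b\|\Phi\|_b$ for $1\le b<\infty$.*

*Proof* It suffices to work in one largest grid interval, and the case $b=1$ is immediate. The set $\{Z>\lambda\}$ is the disjoint union of the maximal $I'$ with $\sum_{I\supset I'}c_I>\lambda$. On such an $I'$ we have $Z-\lambda\le\sum_{I\subset I'}c_I1_I$. Hence $\sum(Z-\lambda)_+\le\sum_{Z>\lambda}\Phi$. Multiplying by $\lambda^{b-2}$ and integrating gives $\sum Z^b\le b\sum\Phi Z^{b-1}$. Now apply Hölder's inequality. □

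## 3 Main results

**Theorem 3.1** *Assume* (H), (B) *or* (S). *Let $\varepsilon>0$ and $\nu>q$, and let $Y$ denote either $\varepsilon\mathcal N_\varepsilon^{1/q}$ or $V_\nu$. Then:*

(a) *$\|Y\|_{L^p}\le c_1\|g\|_{L^p}$ for $1<p<\infty$;*

(b) *$\mathbb P(Y>\Lambda)\le c_2\|g\|_{L^1}/\Lambda$ for all $\Lambda>0$;*

(c) *if $g\le R$ almost surely, where $R>0$, then $\mathbb P(\mathcal N_\varepsilon\ge k)\le2\exp(-c_3k\varepsilon^q/R^q)$ for all $k\ge1$.*

*The positive constants depend only on $p$ and $\nu$ where these occur and, in setting* (B), *on $q$ and $\kappa$.*

*Proof* We first work in the deterministic settings, writing $\mathcal N_\varepsilon(t)$ and $V_\nu(t)$ for the quantities formed from $\rho_t$. Fix $\Lambda>0$ and put
$$E=\{Mg\le\Lambda\},\qquad\Phi=\min(Mg,\Lambda)^q .$$
Steps 1–4 prove that
$$\|1_E\,\varepsilon^q\mathcal N_\varepsilon\|_{\ell^b}\lesssim b\,\|\Phi\|_{\ell^b},\qquad1\le b<\infty.\tag{3.1}$$
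By (P4), $\rho_t\le2\Lambda$ for $t\in E$. We may therefore assume $\varepsilon\le2\Lambda$.

**Step 1.** We reduce to jumps that are well placed in a grid.

By monotone convergence, it suffices to count jumps $(r,s)$ with $s-t\le L$, for a fixed $L$. Take $2^{j_0}\ge8L$, and choose the shift $\tau$ uniformly from $[0,2^{j_0})$. Call $r>t$ *regular* for $t$ if $[t,r)$ lies in a grid interval of length at most $8(r-t)$. In that case let $I(t,r)$ be the smallest grid interval containing $[t,r)$.

Let $n=r-t\le L$ and $4n\le2^j<8n$. The probability that $[t,r)$ lies in no grid interval of length $2^j$ is $(n-1)/2^j<1/4$. So both endpoints of a given jump are regular with probability at least $1/2$.

Let $\mathcal N^\tau(t)$ be the largest size of a chain of $\varepsilon$-jumps with regular endpoints. The truncated count is at most twice the mean of $\mathcal N^\tau(t)$ over $\tau$. By Minkowski's inequality, it suffices to prove (3.1) for $\mathcal N^\tau$ with one fixed grid.

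**Step 2.** We estimate the variation within one scale.

Let $\mathcal A$ be the family of grid intervals meeting $E$. Let $\mathcal B$ consist of the halves of members of $\mathcal A$ that do not meet $E$. For $B\in\mathcal B$ we have $\langle g\rangle_B\le2\Lambda$, and $\Phi=\Lambda^q$ on $B$. Define
$$w_J=\delta_J\quad(J\in\mathcal A),\qquad w_B=\Lambda^q|B|\quad(B\in\mathcal B),$$
and give all other grid intervals weight zero.

Bisecting the nonsingleton members of $\mathcal A$ inside some $I\in\mathcal A$ partitions $I$ into members of $\mathcal B$ and points of $E$. By (2.5), each piece $Q$ has $\sigma(Q)\le2^q\sum_Q\Phi$. Telescoping gives
$$\sum_{J\subset I}w_J\lesssim\sum_{k\in I}\Phi(k).\tag{3.2}$$
This also holds, trivially, for grid intervals $I\notin\mathcal A$.

For $t\in E\cap I$ put
$$U_I(t)=\frac1{|I|}\sum_{J\subset I}\Big(\frac{|J|}{|I|}\Big)^{1/2}w_J+\frac1{|I|}\sum_{t\in J\subset I}w_J .$$
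We claim that every chain with $t+|I|/16\le r_1<s_1\le\dots<s_k\le r_I$ satisfies
$$\sum_i\rho_t(r_i,s_i)^q\lesssim U_I(t).\tag{3.3}$$

At most two members of $\mathcal B$ meet $[r_i,s_i)$ without being contained in it. Call their intersections with $[r_i,s_i)$ the end pieces. What remains is an interval made up of members of $\mathcal B$ and points of $E$. Its maximal grid subintervals $J$ therefore belong to $\mathcal A\cup\mathcal B$, and there are at most two of each length. By (P1) and Hölder's inequality,
$$\rho_t(r_i,s_i)^q\lesssim\sum_{\text{end pieces }Q}\rho_t(Q)^q+\sum_J\Big(\frac{|I|}{|J|}\Big)^{1/2}\rho_t(J)^q.\tag{3.4}$$
All the pieces, for all $i$, are disjoint.

For a piece $Q$ contained in some $B\in\mathcal B$, (P4) gives $\rho_t(Q)\le\frac{16}{|I|}\sum_Q(g+\Lambda)$. Since $q\ge2$, the total contribution of the pieces in $B$ is at most a constant times
$$\Big(\frac{|I|}{|B|}\Big)^{1/2}\Big(\frac{\Lambda|B|}{|I|}\Big)^q\le\frac{w_B}{|I|}\Big(\frac{|B|}{|I|}\Big)^{1/2}.$$

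Next consider the pieces $J\in\mathcal A$ of one length $h$. By Lemma 2.2(iii), every grid interval cut by their endpoints belongs to $\mathcal A$ and is longer than $h$. Every grid interval cut by $t$ also belongs to $\mathcal A$. Thus (P2) and Lemma 2.2 give
$$\sum_J\rho_t(J)^q\lesssim\frac h{|I|^2}\sum_J\Delta(t,l_J,r_J)\le\frac h{|I|^2}\Big(\sum_{J'\subset I,\ |J'|>h}w_{J'}+\sum_{t\in J'\subset I}w_{J'}\Big).$$
Multiply by $(|I|/h)^{1/2}$ and sum over the dyadic lengths $h\le|I|$. This proves (3.3).

**Step 3.** We construct stopping intervals.

Let $\eta=c_0\varepsilon^q$, where $c_0\in(0,1]$ will be chosen in Step 4 and depends only on $q,\kappa$. Let $\mathcal A'$ consist of the members of $\mathcal A$ contained in $\{Mg>\varepsilon/16\}$. On these intervals $\Phi\ge(\varepsilon/16)^q$.

Declare the maximal members of $\mathcal A'$ *principal*. If $P$ is principal, its *successors* are the maximal $Q\in\mathcal A$ with
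$$Q\subset P,\qquad\Delta(l_Q,r_Q,r_P)>\eta|Q|.$$
They are proper subintervals of $P$. Declare them principal too, and continue. For $I\in\mathcal A'$, let $P(I)$ be the smallest principal interval containing $I$. By construction,
$$\Delta(l_I,r_I,r_{P(I)})\le\eta|I|.\tag{3.5}$$

A grid interval $J\subset P$ cut by an endpoint of a successor of $P$ strictly contains that successor. Hence $J\in\mathcal A'$ and $P(J)=P$. Lemma 2.2 gives
$$\eta\sum_{Q\text{ successor of }P}|Q|\le\sum_{J\in\mathcal A',\ P(J)=P}w_J .$$
Now fix a grid interval $I$. The maximal principal intervals inside $I$ are disjoint, and $\eta\lesssim\Phi$ on them. Every other principal interval inside $I$ is a successor of one inside $I$. With (3.2), we obtain
$$\eta\sum_{P\subset I,\ P\text{ principal}}|P|\lesssim\sum_{k\in I}\Phi(k).\tag{3.6}$$

**Step 4.** We count the jumps.

Fix $t\in E$ and a chain of $\varepsilon$-jumps with regular endpoints. For a jump $(r,s)$ write $I=I(t,r)$ and $I'=I(t,s)$, so that $I\subset I'$. By (P4) and regularity, one of $\langle g\rangle_I$ and $\langle g\rangle_{I'}$ exceeds $\varepsilon/16$. In either case $I\in\mathcal A'$. Unless the jump is the last one, $I'$ lies in the smaller interval of the next jump, so $I'\in\mathcal A'$ too. We distinguish three cases.

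*Case 1: the jump is the last one, or $P(I)\ne P(I')$.* In the latter situation $P(I)\subsetneq I'$. Thus distinct jumps of this kind have distinct intervals $P(I)$. Their number is at most the number of principal intervals containing $t$.

*Case 2: $I=I'$.* By (3.3), the number of such jumps with a given $I$ is $\lesssim\varepsilon^{-q}U_I(t)$.

*Case 3: $I\ne I'$ and $P(I)=P(I')=P$.* Let $s'\le s$ be the largest endpoint of a grid interval of length $\max(1,|I'|/16)$. By the minimality of $I'$, the interval $[t,s)$ meets both halves of $I'$, and $I$ lies in the left half. Consequently
$$r\le r_I\le s'\le s,\qquad s'-t\ge|I'|/16 .$$
By (P1) and (3.3),
$$\varepsilon^q\lesssim U_I(t)+U_{I'}(t)+\rho_t(r_I,s')^q.\tag{3.7}$$

Let $(J,x)$ be either $(I,r_I)$ or $(I',s')$. Subadditivity gives $\sigma(x,r_P)\le\sigma(x,r_J)+\sigma(r_J,r_P)$ and $\sigma(t,r_P)\ge\sigma(l_J,r_P)-\sigma(l_J,t)$. Hence
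$$\Delta(t,x,r_P)\le\operatorname{def}(J;\{t,x\})+\Delta(l_J,r_J,r_P).\tag{3.8}$$

We bound the defect by Lemma 2.2(i). The intervals cut by $t$ contribute at most $|J|U_J(t)$. The point $x$ cuts at most four grid intervals $Q\subset J$, each of length at least $|J|/8$. If $Q\in\mathcal A$, then $\delta_Q=w_Q\lesssim|J|U_J(t)$. Otherwise $Q\subset B\subset J$ for some $B\in\mathcal B$. The mean of $g$ on each half of $Q$ is then at most $32\Lambda$, so (2.5) gives $\delta_Q\lesssim w_B\lesssim|J|U_J(t)$.

Together with (3.5) and $x-t\ge|J|/16$, this turns (3.8) into
$$\frac{\Delta(t,x,r_P)}{x-t}\lesssim U_J(t)+\eta .$$
Apply (P3) with $u=r_P$ to the last term of (3.7). We get
$$\varepsilon^q\lesssim U_I(t)+U_{I'}(t)+\eta,$$
with a constant independent of $c_0$. Choose $c_0$ small enough to absorb $\eta$ into the left side. Among the jumps in Case 3, each grid interval occurs at most once as $I$ and at most once as $I'$.

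Put
$$c_I=\frac1{|I|}\sum_{J\subset I}\Big(\frac{|J|}{|I|}\Big)^{1/2}w_J+\eta\,1_{\{I\text{ principal}\}} .$$
Since
$$\sum_{I\ni t}\frac1{|I|}\sum_{t\in J\subset I}w_J\le2\sum_{J\ni t}\frac{w_J}{|J|}\le2\sum_{J\ni t}c_J,$$
the three cases yield $\varepsilon^q\mathcal N^\tau(t)\lesssim\sum_{I\ni t}c_I$ for $t\in E$. By (3.2) and (3.6), $\sum_{I\subset I'}|I|c_I\lesssim\sum_{I'}\Phi$ for every grid interval $I'$. Lemma 2.3 now proves (3.1).

**Step 5.** We add the downward jumps in the deterministic setting (S).

Write $\mathcal N^+_\varepsilon$ for the count estimated so far, and let $y_r=a(t,r)/(r-t)\in[0,Mg(t)]$. Take a chain of $k\ge1$ pairs with $y_{r_i}-y_{s_i}>\varepsilon$. Then $\varepsilon<Mg(t)$. Sorting the rises between these pairs by size, we find
$$k\varepsilon\le y_{r_1}+\sum_{i<k}(y_{r_{i+1}}-y_{s_i})_+\le Mg(t)+\frac{k\varepsilon}2+\sum_{j\ge0}2^j\varepsilon\,\mathcal N^+_{2^{j-1}\varepsilon}(t).$$
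Therefore
$$k\varepsilon^2\le2Mg(t)^2+8\sum_{j\ge0}2^{-j}(2^{j-1}\varepsilon)^2\mathcal N^+_{2^{j-1}\varepsilon}(t).$$
So (3.1) also holds for $\rho_t(r,s)=|y_r-y_s|$, which we use from now on.

**Step 6.** We deduce (a)–(c).

On $E$ we have $\rho_t\le2\Lambda$, and hence
$$V_\nu^\nu\le\sum_{j\ge0}(2^{1-j}\Lambda)^\nu\mathcal N_{2^{-j}\Lambda}.$$
As $\nu>q$, (3.1) gives $\|1_EV_\nu^\nu\|_b\le c\,b\,\Lambda^{\nu-q}\|\Phi\|_b$. Use Chebyshev's inequality on $E$, and the identity $\Phi=\Lambda^q$ off $E$. For either choice of $Y$,
$$|\{Y>\Lambda\}|\le c_b\,\Lambda^{-qb}\sum_t\min(Mg(t),\Lambda)^{qb}.\tag{3.9}$$

Take $b=p$ and integrate (3.9) against $p\Lambda^{p-1}d\Lambda$. Since $qb>p$, this gives $\|Y\|_p\le c\|Mg\|_p$, and (2.2) yields (a) on $\mathbb Z$. For (b) on $\mathbb Z$, take $b=1$ and use
$$\sum_t\min(Mg(t),\Lambda)^q=\int_0^\Lambda q\lambda^{q-1}|\{Mg>\lambda\}|\,d\lambda\lesssim\Lambda^{q-1}\|g\|_1 .$$
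Moreover, (3.1) with $\Lambda>\max g$ and (2.2) give
$$\|\varepsilon^q\mathcal N_\varepsilon\|_b\lesssim b\,\|g\|_{qb}^q,\qquad b\ge1.\tag{3.10}$$

We pass to $\Omega$ by Calderón's transference argument [22], assuming at first that $a_n\ge0$ in (S). Fix $L,L'$ and $\omega$. Take $T_k=T_{\theta^k\omega}$ for $0\le k<L+L'$, and the identity otherwise. In (S), put $a(t,r)=a_{r'-t'}(\theta^{t'}\omega)$, where $[t',r')=[t,r)\cap[0,L+L')$, with value zero if this is empty. In all cases $g_k=g(\theta^k\omega)$ on $[0,L+L')$, and $g_k=0$ elsewhere.

Let $Y^L$ be defined like $Y$, using only indices up to $L$. Then $Y^L(\theta^t\omega)\le Y(t)$ for $0\le t<L'$. Integrating the inequality on $\mathbb Z$ over $\omega$ gives
$$L'\,\mathbb E(Y^L)^p\le c_1^p(L+L')\,\mathbb Eg^p .$$
Let $L'\to\infty$ and then $L\to\infty$. This proves (a). The same argument transfers (b) and (3.10).

A general process in (S) is the difference of the nonnegative subadditive processes $a_n+S_n$ and $S_n$, where $S_n=\sum_{k=0}^{n-1}g\circ\theta^k$. An $\varepsilon$-jump of a difference is an $\varepsilon/2$-jump of one of its terms, and $V_\nu$ obeys the triangle inequality. So (a), (b) and (3.10) hold for such processes too.

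Finally, let $g\le R$. By (3.10) and $b^b\le e^bb!$, summing the exponential series gives $\mathbb E\exp(c_3\varepsilon^q\mathcal N_\varepsilon/R^q)\le2$ for a suitable $c_3>0$. This implies (c). □

The proof does not use the theorem of Karlsson and Margulis. It recovers that theorem for separable Hadamard spaces, together with a uniform stability estimate.

**Corollary 3.1** *Assume* (H) *and $g\in L^1$. Almost surely there is a constant-speed geodesic $\gamma:[0,\infty)\to X$, possibly constant, with $d(z_n,\gamma(n))=o(n)$. If $g\in L^2$, then for every sequence $1\le n_0<n_1<\cdots$,*
$$\sum_{j\ge1}\mathbb P\Big(\max_{n_{j-1}\le n<m\le n_j}\rho(n,m)>\varepsilon\Big)\le\frac{c\,\mathbb Eg^2}{\varepsilon^2},$$
*where $c$ is an absolute constant.*

*Proof* By Theorem 3.1(b), $V_3<\infty$ almost surely, so $\sup_{m>n}\rho(n,m)\to0$. For $x\le n\le m$ we have $d(\gamma_n(x),\gamma_m(x))\le x\rho(n,m)$. Hence $\gamma_m$ converges pointwise to a constant-speed geodesic $\gamma$, and $d(z_n,\gamma(n))\le n\sup_{m>n}\rho(n,m)$. The displayed sum is at most $\mathbb E\mathcal N_\varepsilon$. □

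Taking $\Omega$ to be one point gives a quantitative form of the theorems of Pazy and of Kohlberg and Neyman.

**Corollary 3.2** *Let $T$ be a nonexpansive self-mapping of a subset of a Banach space satisfying* (2.1). *For every $x$ in this subset, a chain of $\varepsilon$-jumps of $(T^nx-x)/n$ has at most $c\,\|Tx-x\|^q/\varepsilon^q$ members, where $c=c(q,\kappa)$.*

**Remark 3.1** The exponent $q$ cannot be lowered. The following linear example is of the type used in [14]. In complex $\ell^q$, let $U$ multiply the $j$th coordinate by $e^{i\pi/2^j}$. Let $f$ have its first $k$ coordinates equal to $k^{-1/q}$ and the others zero, and put $Tx=Ux+f$. For $j\le k$, the $j$th coordinate of $T^n0/n$ has modulus at least $\frac2\pi k^{-1/q}$ at $n=2^j$, and vanishes at $n=2^{j+1}$. Thus $g=1$ and $\mathcal N_\varepsilon\ge(2\varepsilon)^{-q}$ for $\varepsilon=k^{-1/q}/2$.

For (S), rotate the $k$-torus by the same angles and take the Birkhoff sums of $f(\omega)=k^{-1/2}\sum_j\cos\omega_j$. Conditionally on all coordinates except $\omega_j$, the pair $(2^j,2^{j+1})$ is a $k^{-1/2}/3$-jump with probability at least $1/4$. The expected number of such jumps is therefore at least $k/4$, while $\|f\|_2\le1$.

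Taking $X$ to be the space of positive definite matrices gives a quantitative form of Oseledets' theorem. No gap between Lyapunov exponents and no mixing is required.

**Corollary 3.3** *Let $A:\Omega\to GL_d(\mathbb R)$ be measurable, and put*
$$A_n=A(\theta^{n-1}\omega)\cdots A(\omega),\qquad L_n=\frac1{2n}\log(A_n^*A_n).$$
*Then* (a)–(c) *of Theorem 3.1 hold with $q=2$, $\rho(n,m)=\|L_n-L_m\|_{HS}$ and $g=\|L_1\|_{HS}$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. The constants do not depend on $d$.*

*Proof* With the metric $\operatorname{dist}(P,Q)=\frac12\|\log(P^{-1/2}QP^{-1/2})\|_{HS}$, the positive definite matrices form a Hadamard space. Its geodesics from the identity are $s\mapsto P^s$, and $\operatorname{dist}(P,Q)\ge\frac12\|\log P-\log Q\|_{HS}$; see [23, Chapter 6]. The mappings $T_\omega P=A(\omega)^*PA(\omega)$ are isometries. With $o$ the identity matrix, $z_n=e^{2nL_n}$ and $\gamma_m(n)=e^{2nL_m}$. Hence $\|L_n-L_m\|_{HS}\le\operatorname{dist}(z_n,\gamma_m(n))/n$, and setting (H) applies. □

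An algorithm applies its mappings in the opposite order. For averaged mappings its velocity still converges, and the limit depends only on the distribution of a single step.

**Theorem 3.2** *Let $H$ be separable and let $\theta$ be invertible and ergodic. Let $T_\omega:C\to C$ be a measurable family of averaged mappings, let $x_0\in C$, and suppose that $g=\|T_\omega x_0-x_0\|\in L^1$. Put $x_{n+1}=T_{\theta^n\omega}x_n$. Then $x_n/n$ converges strongly, almost surely, to the unique solution $v$ of $\min_{w\in D}\|w\|$, where*
$$D=\Big\{w\in H:\ \langle w,y\rangle\le\mathbb E\sup_{x\in C}\langle T_\omega x-x,y\rangle\ \text{ for all }y\in H\Big\}.$$
*Moreover, the speeds $\|x_n-x_0\|/n$ satisfy* (a)–(c) *of Theorem 3.1 with $q=2$.*

*Proof* Translate so that $x_0=0$. Since $\|x_{n+h}-x_h\circ\theta^n\|\le\|x_n\|$, the process $\|x_n\|$ belongs to setting (S). This proves the last assertion, and shows that $\|x_n\|/n$ converges almost surely.

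**Step 1.** We construct $v\in D$.

Put $z_0=0$, $z_n=T_\omega T_{\theta^{-1}\omega}\cdots T_{\theta^{-n+1}\omega}0$ and $z_n'=z_n\circ\theta^{-1}$, so that $z_n=T_\omega z'_{n-1}$. By Theorem 3.1(b), applied to $\theta^{-1}$, $z_n/n$ converges almost surely to some $v(\omega)$. The convergence also holds in $L^1$, because $\|z_n\|/n$ is dominated by the uniformly integrable ergodic averages of $g$.

Apply (1.1) to $z'_{n-1}$ and $0$, divide by $n^2$, and let $n\to\infty$. With $v'=v\circ\theta^{-1}$,
$$\|v'-v\|^2\le K(\omega)\big(\|v'\|^2-\|v\|^2\big).$$
Thus $\|v\|\le\|v'\|$. These variables have the same law, so they are equal almost surely. Hence $v=v'$, and $v$ is constant by ergodicity.

The set $D$ is closed and convex, and it contains each vector
$$\mathbb Ez_n-\mathbb Ez_{n-1}=\mathbb E(T_\omega z'_{n-1}-z'_{n-1}).$$
So $v=\lim\mathbb Ez_n/n\in D$. As $x_n=z_n\circ\theta^{n-1}$, the almost sure limit of $\|x_n\|/n$ is $\|v\|$. If $v=0$, the proof is complete.

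**Step 2.** We identify the direction when $v\ne0$.

Let $e=v/\|v\|$. Almost surely, $\|z_n-y\|-\|z_n\|\to-\langle y,e\rangle$ for every $y\in H$, and likewise for $z'_n$. From $\|z_n-T_\omega x\|\le\|z'_{n-1}-x\|$ we obtain, for all $x\in C$,
$$\langle T_\omega x-x,e\rangle\ge\psi(\omega):=\limsup_n\frac1n\sum_{k=1}^n\big(\|z_k\|-\|z'_{k-1}\|\big).\tag{3.11}$$
Each summand is at most $g$. By Fatou's lemma, $\psi$ is integrable and $\mathbb E\psi\ge\lim\mathbb E\|z_n\|/n=\|v\|$.

Taking $y=-e$ in the definition of $D$ gives $\langle w,e\rangle\ge\|v\|$ for all $w\in D$. So $v$ is the least-norm element of $D$. Summing (3.11) along the iteration and applying Birkhoff's theorem gives $\liminf\langle x_n,e\rangle/n\ge\|v\|$. Since $\|x_n\|/n\to\|v\|$, it follows that $x_n/n\to v$. □

**Remark 3.2** Averagedness cannot be omitted from the convergence assertion. The two-periodic nonexpansive iteration $x_{n+1}=-x_n+(-1)^n$, $x_0=0$, has $x_n/n=(-1)^{n-1}$.

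We return to the step (1.3).

**Corollary 3.4** *Let $H$ be separable, and let $F_1,\dots,F_N$, $\varphi$ and $G$ be as in Section 1. Let $W:C\to C$ be averaged, for instance a fixed $W_k$ with $\lambda_1<1$. Let $\theta$ be invertible and ergodic, and let $\beta_i\ge0$ and $r_i>0$ be measurable functions with $\sum_i\beta_i=1$ and $\sum_i\beta_ir_i\in L^1$. Put*
$$T_\omega=WG\sum_{i=1}^N\beta_i(\omega)T^{(F_i,\varphi)}_{r_i(\omega)},\qquad x_{n+1}=T_{\theta^n\omega}x_n,\quad x_0\in C.$$
*Then the conclusions of Theorem 3.2 hold, whether or not any of the problems is solvable, and $g\le c\,(1+\sum_i\beta_ir_i)$ with $c$ depending only on $x_0,W,G,\varphi$ and the $F_i$. If $v\ne0$, no point solves all $N$ mixed equilibrium problems while being fixed by both $G$ and $W$.*

*Proof* Each $T_\omega$ is averaged. The family is measurable because resolvents depend continuously on their parameter [1, Remark 1.1]. By (1.2),
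$$g\le\|WGx_0-x_0\|+\sum_i\beta_i(2+r_i)\,\|T_1^{(F_i,\varphi)}x_0-x_0\|.$$
Thus Theorem 3.2 applies. A common solution would be fixed by every $T_\omega$, which would make $(x_n)$ bounded and force $v=0$. □

## References

1. Hu, H-Y, Ceng, L-C, Song, Y-L: General iterative algorithms for mixed equilibrium problems, a general system of generalized equilibria and fixed point problems. J. Inequal. Appl. **2014**, 470 (2014)
2. Ceng, LC, Yao, JC: A relaxed extragradient-like method for a generalized mixed equilibrium problem, a general system of generalized equilibria and a fixed point problem. Nonlinear Anal. **72**, 1922–1937 (2010)
3. Pazy, A: Asymptotic behavior of contractions in Hilbert space. Isr. J. Math. **9**, 235–240 (1971)
4. Kohlberg, E, Neyman, A: Asymptotic behavior of nonexpansive mappings in normed linear spaces. Isr. J. Math. **38**, 269–275 (1981)
5. Bauschke, HH, Moursi, WM: On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings. arXiv:1809.01196 (2018)
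6. Paeng, J, Park, J, Ryu, EK: Coordinate-update algorithms can efficiently detect infeasible optimization problems. arXiv preprint (2023)
7. Karlsson, A, Margulis, GA: A multiplicative ergodic theorem and nonpositively curved spaces. Commun. Math. Phys. **208**, 107–123 (1999)
8. Oseledets, VI: A multiplicative ergodic theorem. Lyapunov characteristic numbers for dynamical systems. Trans. Mosc. Math. Soc. **19**, 197–231 (1968)
9. Kingman, JFC: The ergodic theory of subadditive stochastic processes. J. R. Stat. Soc. B **30**, 499–510 (1968)
10. Gouëzel, S, Karlsson, A: Subadditive and multiplicative ergodic theorems. J. Eur. Math. Soc. **22**, 1893–1915 (2020)
11. Krengel, U: On the speed of convergence in the ergodic theorem. Monatshefte Math. **86**, 3–6 (1978)
12. Bourgain, J: Pointwise ergodic theorems for arithmetic sets. Publ. Math. IHÉS **69**, 5–45 (1989)
13. Jones, RL, Kaufman, R, Rosenblatt, JM, Wierdl, M: Oscillation in ergodic theory. Ergod. Theory Dyn. Syst. **18**, 889–935 (1998)
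14. Avigad, J, Rute, J: Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. Ergod. Theory Dyn. Syst. **35**, 1009–1027 (2015)
15. Hong, G, Ma, T: Vector valued $q$-variation for differential operators and semigroups I. Math. Z. **286**, 89–120 (2017)
16. Hochman, M: Upcrossing inequalities for stationary sequences and applications. Ann. Probab. **37**, 2135–2149 (2009)
17. Lépingle, D: La variation d'ordre $p$ des semi-martingales. Z. Wahrscheinlichkeitstheor. Verw. Geb. **36**, 295–316 (1976)
18. Jones, PW: Rectifiable sets and the traveling salesman problem. Invent. Math. **102**, 1–15 (1990)
19. Bridson, MR, Haefliger, A: Metric Spaces of Non-Positive Curvature. Springer, Berlin (1999)
20. Xu, HK: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127–1138 (1991)
21. Garsia, AM: Martingale Inequalities: Seminar Notes on Recent Progress. Benjamin, Reading (1973)
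22. Calderón, AP: Ergodic theory and translation-invariant operators. Proc. Natl. Acad. Sci. USA **59**, 349–353 (1968)
23. Bhatia, R: Positive Definite Matrices. Princeton University Press, Princeton (2007)
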